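# What k-Stability Protects Against: Shared Noise in Team Influence Diagrams

Claude

*Autonomous unpublished manuscript*

A team's strategy set is $k$-stable when no $k$ decisions can be jointly replanned to advantage. We ask what this guarantees for a team that only ever replans one decision at a time. We perturb a finite influence diagram with payoff-irrelevant signals that, with small probability, dictate a member's strategy. The signals come from independent sources, each reaching at most $k$ decisions. We prove that a pure-strategy set persists under nonworsening single-decision revisions in all small perturbations if and only if it is strictly $k$-stable. The characterization extends to any pattern of sources and to sets of tied strategies. When no change of $k$ or fewer decisions is a tie, $k$-stability is also equivalent to the existence of a nearby 1-stable solution in every small perturbation. Finally, we add to a problem with a unique optimum a large nonnegative prize, of scale $\Gamma$, that this optimum never earns. The smallest perturbation that lets revisions escape has order $\Gamma^{-1/(r-1)}$. Here $r$, assumed to exceed one, is the least fractional number of sources covering a set of decisions that can earn the prize.

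*Key words:* team decision analysis; influence diagram; $k$-stability; strategy improvement; robustness to incomplete information; fractional cover

## 1. Introduction

A team whose members cannot share all of their information usually has to settle for a locally optimal plan. The classical standard is that no single member can improve it (Marschak and Radner 1972). For influence diagrams, Detwarasiti and Shachter (2005) refine this standard into a hierarchy. A strategy set is $k$-stable if no $k$ decisions can improve it together, so that $k=1$ gives equilibrium and the largest $k$ gives optimality.

The intermediate levels appear to matter only when several members can meet and replan. We ask whether they mean anything to a team that holds no such meetings.

**Example 1.** Five plant managers each choose an old or a new process. Each adoption of the new process costs the firm 1, and the firm receives $\Gamma>5$ if all five adopt. Keeping the old process everywhere is 4-stable but not optimal. Now suppose that occasional disruptions force a manager onto the new process. They originate with independent suppliers, each serving some of the plants, and each manager receives private warnings from her own suppliers. The managers adjust their responses to these warnings one at a time. Can rare disruptions overturn the old plan? □

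Arbitrarily rare disruptions can do so if one supplier serves all five plants, and cannot otherwise. In general, the sets of decisions that share a source of noise play the same role as the sets that can replan together. Theorem 1 makes this exact for every finite diagram, ties included. Theorem 2 shows that a strict joint improvement allows the noise to remove every nearby equilibrium. Theorems 3 and 4 determine how frequent the disruptions must be when a large prize requires more decisions than any one source reaches.

Earlier work treats $k$-stability as the stopping rule of a local search. Lauritzen and Nilsson (2001) update one policy at a time, Mauá and Cozman (2016) study updates of $k$ policies, and Pearce and Tambe (2007) bound the quality of the analogous solutions in constraint optimization.

The closest work is in game theory. Independent trembles (Selten 1975) leave every strict equilibrium intact. Kajii and Morris (1997) allow arbitrarily correlated perturbations. Ui (2001) proves that a unique maximizer of a potential is robust to those in which the exceptional types are committed to an action, and Morris and Ui (2005) extend this to sets. Our perturbations also use committed types, a restriction that matters (see arXiv:2612.40977). Converse results for binary-action supermodular games are due to Oyama and Takahashi (2020) and Morris et al. (2023). We know of no earlier characterization for the patterns of correlation between independence and a source common to all. Our results need neither binary alternatives nor supermodularity. Borrowed techniques are credited where they are used.

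Section 2 defines the perturbations and the solution concepts. Section 3 bounds the coordination that independent sources permit, §4 characterizes stability, and §5 finds the critical size of a perturbation. Section 6 returns to Example 1, and §7 concludes.

## 2. Foundations

This section fixes the model, adding shared noise to the framework of Detwarasiti and Shachter (2005).

### 2.1. Terminology

Consider a completely specified influence diagram with finite possibility sets and a set $D$ of $n$ decisions. No assumption is made about recall. Let $\Delta_d^{\mathrm P}$ be the set of pure strategies for $d$, and let $\Delta^{\mathrm P}=\prod_d\Delta_d^{\mathrm P}$. For $a\in\Delta^{\mathrm P}$, write $f(a)$ for its expected utility, and put $R=\max f-\min f$.

Let $G$ be a collection of nonempty subsets of $D$ whose union is $D$. Its members may overlap. The collection of all $k$-element subsets is denoted by $G_k$. A *$G$-move* changes a pure-strategy set into a different one by altering only decisions in a single $g\in G$.

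**Definition 1.** A pure-strategy set $\delta$ is *$G$-stable* if no $G$-move from $\delta$ raises $f$, and *strictly $G$-stable* if every such move lowers $f$.

Thus $G_k$-stability is $k$-stability. Strictness fails whenever a strategy can be changed at an observation that has probability zero, so we also need a version for sets.

**Definition 2.** A *plateau* is a nonempty set $P\subseteq\Delta^{\mathrm P}$ on which $f$ is constant. It is *$G$-closed* if every $G$-move from a member of $P$ either ends in $P$ or lowers $f$.

The plateau $\{\delta\}$ is $G$-closed exactly when $\delta$ is strictly $G$-stable. The optimal pure-strategy sets always form a $G$-closed plateau.

### 2.2. Perturbed Influence Diagram

We now give $G$ a second role, as a description of who is exposed to which noise.

**Definition 3.** A *$G$-perturbation* consists of the following.

- Finite random variables $\omega_g$, $g\in G$, called *sources*, which are independent of one another and of the chance mechanisms in the diagram.
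- For each $d$, a *signal* $s_d$ that is a function of $(\omega_g)_{g\ni d}$.
- A designation of some values of $s_d$ as *orders*, each naming a strategy in $\Delta_d^{\mathrm P}$.

Its *size* is the probability that at least one decision receives an order.

Graphically, the sources are new root nodes, and each signal is a deterministic node with an informational arc into its decision. No original uncertainty or value node gains a parent. Decisions that share a source may see different functions of it.

A *response* $\sigma_d$ assigns a distribution over $\Delta_d^{\mathrm P}$ to each value of $s_d$ and obeys every order. Given a *response set* $\sigma=(\sigma_d)_{d\in D}$, the decisions draw their strategies independently, conditional on the signals. The resulting random element $\xi$ of $\Delta^{\mathrm P}$ is the *play*, and $\mathrm{EU}(\sigma)=\mathrm E f(\xi)$. The response set is *1-stable* if no change of a single response raises $\mathrm{EU}$.

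### 2.3. Solution Concepts Under Perturbation

A *revision sequence from* $\delta$ is a finite sequence of response sets. It starts with each $d$ using $\delta_d$ on every signal that is not an order. Each step changes one response without lowering $\mathrm{EU}$. Runs of Single Strategy Improvement are examples.

**Definition 4.** A plateau $P$ is *$G$-persistent* if, for every $\eta>0$, there is an $\varepsilon>0$ such that, in every $G$-perturbation of size at most $\varepsilon$, every revision sequence from a member of $P$ keeps $\Pr(\xi\notin P)\le\eta$.

It is *$G$-robust* if, for every $\eta>0$, there is an $\varepsilon>0$ such that every $G$-perturbation of size at most $\varepsilon$ has a 1-stable response set with $\Pr(\xi\notin P)\le\eta$.

We apply both terms to $\delta$ by taking $P=\{\delta\}$. Neither concept involves joint replanning. Persistence implies robustness: there are finitely many pure response sets, so repeated strict improvement ends at a 1-stable one.

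## 3. Exploitation of Source Structure

This section shows that decisions with no source in common cannot concentrate their rare departures on a single event.

### 3.1. Local Plays

Call a random element $\xi$ of $\Delta^{\mathrm P}$ *$G$-local* if each $\xi_d$ is a function of $(\omega_g)_{g\ni d}$ for some independent finite sources. Every play is $G$-local, because the private randomization of $d$ can be appended to a source that reaches $d$.

We use the following form of the generalized Hölder inequality of Finner (1992). Renou et al. (2019) apply it to correlations in networks with independent sources.

**Proposition 1 (Finner).** *Let each of finitely many events $E_j$ be determined by a subfamily $J_j$ of a finite family of independent random variables. If $x_j\ge0$ and $\sum_{j:\,g\in J_j}x_j\le1$ for every variable $g$, then*
$$\Pr\Big(\bigcap_jE_j\Big)\le\prod_j\Pr(E_j)^{x_j}.$$

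The *fractional covering number* of $S\subseteq D$ is
$$\rho(S)=\min\Big\{\sum_{g\in G}y_g:\ y\ge0,\ \sum_{g\ni d}y_g\ge1\text{ for all }d\in S\Big\}.$$
It is nondecreasing in $S$. For $G_k$ and nonempty $S$, it equals $\max\{1,|S|/k\}$.

**Lemma 1.** *Let $\xi$ be $G$-local, let $P\subseteq\Delta^{\mathrm P}$ be nonempty, and put $p=\Pr(\xi\notin P)$.*

*(1) The probability that $\xi$ is neither in $P$ nor one $G$-move from $P$ is at most $p^{1+1/|G|}$.*

*(2) If $P=\{\delta\}$ and $S\ne\varnothing$, then $\Pr(\xi_d\ne\delta_d\text{ for all }d\in S)\le p^{\rho(S)}$.*

**Proof.** Given in the appendix. □

When departures from $P$ are rare, nearly all of them are therefore single $G$-moves, however the signals and responses are designed.

### 3.2. Barriers

If those moves are costly, the team must pass through a loss before it can gain. Comparing utility with the probability of an order follows Ui (2001). Here the comparison is available only near $P$, so we also have to show that revisions cannot jump past it.

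**Lemma 2.** *Let $P$ be a plateau of value $w$. Suppose that $\gamma,B>0$ and $r>1$ satisfy*
$$\mathrm E f(\xi)\le w-\gamma p+Bp^r,\qquad p=\Pr(\xi\notin P),\tag{1}$$
*for every $G$-local $\xi$. Let $L\ge\max\{\gamma,\,w-\min f\}$ and*
$$\varepsilon<\frac{\gamma}{2L}\Big(\frac{\gamma}{2B}\Big)^{1/(r-1)}.$$
*Then, in every $G$-perturbation of size at most $\varepsilon$, every revision sequence from a member of $P$ keeps $p\le2L\varepsilon/\gamma$.*

**Proof.** Given in the appendix. □

## 4. Implications for Stability

This section identifies stability against joint replanning with resistance to shared noise.

### 4.1. Persistence

To carry out a joint move through individual revisions, we make each decision uncertain about its place in a queue. The device descends from the electronic mail game (Rubinstein 1989). Its form with random orderings is due to Oyama and Takahashi (2020), and the condition below is what Morris et al. (2024) call sequential obedience.

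For a real function $v$ on the subsets of $S$ and an ordering $\pi$ of $S$, let $\mu_d(\pi)$ be the change in $v$ when $d$ is added to its predecessors.

**Lemma 3.** *If $v(\varnothing)=0$, $v(S)\ge0$, and $v(T)\le0$ for all $T\subsetneq S$, then some distribution $q$ over orderings has $\mathrm E_q\,\mu_d\ge0$ for every $d\in S$.*

**Proof.** Given in the appendix. □

We can now state the characterization.

**Theorem 1.** *A plateau is $G$-persistent if and only if it is $G$-closed. In particular, a pure-strategy set is $G_k$-persistent if and only if it is strictly $k$-stable.*

**Proof.** Let $P$ have value $w$, and suppose that it is $G$-closed. The case $P=\Delta^{\mathrm P}$ is trivial. Otherwise some $G$-move leaves $P$, because $G$ covers $D$. Let $\gamma>0$ be the smallest loss from such a move.

For a $G$-local $\xi$, let $z$ be the probability in Lemma 1(1). Then
$$\mathrm E f(\xi)\le w-\gamma(p-z)+(\max f-w)z\le w-\gamma p+Rp^{1+1/|G|},$$
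where we used $w-\gamma\ge\min f$. Lemma 2 gives persistence.

Now suppose that $P$ is not $G$-closed. Then some $G$-move leads from a $\delta\in P$ to an $a\notin P$ with $f(a)\ge w$. Choose one whose set $S$ of altered decisions is smallest. For $T\subseteq S$, put
$$v(T)=f(a_T,\delta_{D-T})-w.$$
If $v(T)>0$ for some $T\subsetneq S$, altering only $T$ would be a smaller such move. Hence Lemma 3 supplies a distribution $q$.

Choose $g\in G$ containing $S$, and an integer $N>|S|$. Let $\omega_g=(t,\pi)$, where $t$ is uniform on $\{1,\dots,N\}$ and $\pi$ independently has distribution $q$. Each $d\in S$ sees $t$ plus its position in $\pi$. Values at most $|S|$ are orders to use $a_d$. All other sources and signals are constant. This perturbation has size at most $|S|/N$.

For $j=|S|+1,\dots,N+1$ in turn, let the decisions $d\in S$, one at a time, switch to $a_d$ on signal $j$. Given $s_d=j$, every ordering is compatible with exactly one value of $t$, so $\pi$ still has distribution $q$. The predecessors of $d$ hold smaller signals and use $a$, while its successors hold larger signals and use $\delta$. The switch therefore changes $\mathrm{EU}$ by $\mathrm E_q\,\mu_d/N\ge0$.

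At the end of this revision sequence, the play is $a\notin P$ with probability at least $1-|S|/N$. Since $N$ is arbitrary, $P$ is not $G$-persistent. □

### 4.2. Robustness

The last construction gives one route away from $\delta$, but it might leave an equilibrium near $\delta$. Members could answer the orders with strategies other than $a_d$ and so stop the spread. To exclude this, we choose signals for which the individual stability conditions add up to a joint one.

Translating all strategies together is an idea from global games (Frankel et al. 2003) and from coupled recursions in coding theory (Yedla et al. 2014). Unsynchronized clocks with an exponential starting time appear in Abreu and Brunnermeier (2003), and one-step deviations along exponential signals in Brooks and Du (2021).

**Theorem 2.** *For any $g\in G$, pure strategies $a_g$, and $\varepsilon>0$, there is a $G$-perturbation of size at most $\varepsilon$ in which every 1-stable response set, pure or not, satisfies*
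$$\mathrm E f(\xi)\ge \mathrm E f(a_g,\xi_{D-g})-\varepsilon R.\tag{2}$$

**Proof.** Fix $K$ with $e^K-1\ge2/\varepsilon$. For an integer $M$, put $T=M+M^{2/3}$ and $\lambda=K/T$. Draw a hidden time $t\in[0,T]$ with density
$$u(t)=\frac{\lambda e^{\lambda t}}{e^K-1}.$$
Given $t$, draw independent Poisson counts $N_d$ of mean $t$ for $d\in g$, and let $s_d=\min\{N_d,M\}$. The value $M$ is an order to use $a_d$. The source $\omega_g$ is the finite vector $s=(s_d)_{d\in g}$. All other sources and signals are constant.

As $M\to\infty$, three probabilities tend to zero. First, $\Pr(t>M-M^{2/3})\le2M^{2/3}u(T)$. Second, Chebyshev's inequality gives $\Pr(N_d\ge M\mid t)\le M^{-1/3}$ for $t\le M-M^{2/3}$. Third, it gives $\Pr(N_d<M\mid t=T)\le T/M^{4/3}$. We may thus fix $M$ so that the size is at most $\varepsilon$ and, at $t=T$, all decisions in $g$ receive orders with probability at least $1-\varepsilon/2$.

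Let $\sigma$ be 1-stable. Write $\varphi(s)$ for its expected utility given $s$, and put $F(t)=\mathrm E[\varphi(s)\mid t]$. Let $s^{+d}$ be $s$ with $s_d$ replaced by $\min\{s_d+1,M\}$. Differentiating the Poisson probabilities gives
$$F'(t)=\sum_{d\in g}\mathrm E\big[\varphi(s^{+d})-\varphi(s)\mid t\big].$$

The response $s_d\mapsto\sigma_d(\min\{s_d+1,M\})$ obeys the order, so it is available to $d$. Its gain over $\sigma_d$ is the integral of the $d$th term against $u$, and this gain is nonpositive. Summing over $d$ and integrating by parts, with $u'=\lambda u$, we obtain
$$0\ge\int_0^TuF'\,dt=u(T)F(T)-u(0)F(0)-\lambda\,\mathrm{EU}(\sigma).$$
Consequently,
$$\mathrm{EU}(\sigma)\ge F(T)+\frac{F(T)-F(0)}{e^K-1}\ge F(T)-\frac{\varepsilon R}{2}.$$
Finally, $\xi_{D-g}$ is independent of $(t,s)$, so the choice of $M$ gives $F(T)\ge\mathrm E f(a_g,\xi_{D-g})-\varepsilon R/2$. □

Together, the two theorems give an equilibrium description of the stability hierarchy.

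**Corollary 1.** *Every $G$-robust pure-strategy set is $G$-stable. If no $G$-move from $\delta$ leaves $f$ unchanged, then $G$-stability, $G$-persistence, and $G$-robustness of $\delta$ are equivalent.*

**Proof.** Suppose that $f(a_g,\delta_{D-g})=f(\delta)+\beta$ with $\beta>0$. Take any 1-stable response set in the perturbation of Theorem 2, and put $p=\Pr(\xi\ne\delta)$. By (2), $(1-p)\beta-pR\le\varepsilon R$. Hence $p\ge(\beta-\varepsilon R)/(\beta+R)$, which stays away from zero as $\varepsilon\to0$. So $\delta$ is not $G$-robust.

Without ties, stability is strict. It then implies persistence by Theorem 1, and persistence implies robustness. □

**Example 2.** The condition on ties cannot be dropped. Let two binary decisions earn 1 at $(1,1)$ and 0 elsewhere. Then $(0,0)$ is 1-stable. If each decision is independently ordered to choose 1 with any positive probability, choosing 1 is the only best response. Thus $(0,0)$ is not $G_1$-robust. □

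## 5. Critical Size of a Perturbation

This section measures how much noise a strictly stable strategy set can tolerate. Fix $\delta$, and write $S(a)=\{d:a_d\ne\delta_d\}$.

### 5.1. Guaranteed Tolerance

The guarantee improves as the profitable changes become harder to cover with sources.

**Theorem 3.** *Let $r>1$ and $\gamma>0$. Suppose that $f(a)\le f(\delta)-\gamma$ whenever $a\ne\delta$ and $\rho(S(a))<r$. Let $H=\max f-f(\delta)$, let $L\ge\max\{\gamma,\,f(\delta)-\min f\}$, and let*
$$\varepsilon<\frac{\gamma}{2L}\left(\frac{\gamma}{2^{n+1}(H+\gamma)}\right)^{1/(r-1)}.$$
*Then, in every $G$-perturbation of size at most $\varepsilon$, every revision sequence from $\delta$ keeps $\Pr(\xi\ne\delta)\le2L\varepsilon/\gamma$.*

**Proof.** Let $\xi$ be $G$-local and $p=\Pr(\xi\ne\delta)$. By Lemma 1(2) and a union bound, $\rho(S(\xi))\ge r$ has probability at most $2^np^r$. On that event the gain over $f(\delta)$ is at most $H$. Every other departure loses at least $\gamma$. Thus (1) holds with $B=2^n(H+\gamma)$, and Lemma 2 applies. □

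For a strictly $k$-stable strategy set and $G=G_k$, one can take $r=(k+1)/k$. The exponent is then $k$.

### 5.2. Box Perturbations

To show that the dependence on the available gain is sharp, we must spread a change among decisions that have no common source. We place the orders on a box whose sides come from an optimal fractional cover. Such boxes are the standard extremal examples for covering inequalities (see Atserias et al. 2013). We then blur the faces of the box so that it can grow.

**Definition 5.** Let $S\ne\varnothing$, let $a_S$ be pure strategies, and let $0<\theta<1$. Take weights $y$ attaining $\rho(S)$ and an integer $N$ with $N\theta^{y_g}\ge1$ for all $g$. Put $m_g^0=\lceil N\theta^{y_g}\rceil$. The *box perturbation* is as follows.

- Source $\omega_g$ consists of a uniform $t_g\in\{1,\dots,N\}$ and fair bits $e_{g,d}$ for $d\in g\cap S$, all independent.
- Each $d\in S$ sees $s_{g,d}=t_g+e_{g,d}$ for every $g\ni d$. Other decisions have constant signals.
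- The signal of $d$ is *inside* an integer vector $m$ if $s_{g,d}\le m_g$ for all $g\ni d$. Signals inside $m^0$ are orders to use $a_d$.

Put $\kappa=2^{-n|G|}$.

**Lemma 4.** *The box perturbation has size at most $n2^{|G|}\theta$. Suppose that $m^0\le m\le m'\le(N+1,\dots,N+1)$, where $m'$ exceeds $m$ by one in one coordinate. Given any signal of $d\in S$ inside $m'$, the signals of all other decisions in $S$ are inside $m$ with probability at least $\kappa\theta^{\rho(S)-1}$.*

**Proof.** Given in the appendix. □

### 5.3. Sharp Exponent

Let $\delta$ be the unique pure maximizer of an expected utility $f_0$. Add a nonnegative prize that $\delta$ never earns, so that
$$f=f_0+\Gamma h,\qquad h\ge0,\quad h(\delta)=0,\quad h\not\equiv0.$$
For instance, $h$ may be the expectation of an additional value node. Define
$$r=\min\{\rho(S(a)):h(a)>0\}.$$
If $r=1$, a single $G$-move earns the prize, because every set of positive weight in a cover of total weight one contains all the covered decisions. For large $\Gamma$, Corollary 1 then shows that $\delta$ is not $G$-robust. The remaining case has a positive threshold.

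**Theorem 4.** *In this setting, suppose that $r>1$. There are constants $c,C>0$, depending only on $G$, $f_0$, and $h$, such that the following hold for all sufficiently large $\Gamma$.*

*(1) In every $G$-perturbation of size $\varepsilon\le c\,\Gamma^{-1/(r-1)}$, every revision sequence from $\delta$ keeps $\Pr(\xi\ne\delta)\le C\varepsilon$. In particular, some 1-stable response set satisfies this bound.*

*(2) In some $G$-perturbation of size at most $C\,\Gamma^{-1/(r-1)}$, a strictly improving revision sequence from $\delta$ ends with the play surely equal to a fixed $a$ with $h(a)>0$.*

*(3) Suppose also that $h(b)$ is the indicator of $b_S=a_S$, where $a_d\ne\delta_d$ for every $d\in S$. Then every 1-stable response set of the perturbation in (2) has $\xi_S=a_S$ with probability one.*

**Proof.** Let $R_0$ be the range of $f_0$, and let $\gamma>0$ be the gap between its two largest values.

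(1) If $a\ne\delta$ and $\rho(S(a))<r$, then $h(a)=0$, so $f(a)\le f(\delta)-\gamma$. Since $h\ge0$, we may take $L=R_0$ in Theorem 3. For $\Gamma\ge1$ we have $H+\gamma\le\Gamma(\max h+\gamma)$, and the claim follows.

(2) Among all $a$ with $h(a)>0$ and $\rho(S(a))=r$, choose one with $S=S(a)$ smallest. Because $\rho$ is nondecreasing,
$$h(a_T,\delta_{D-T})=0\quad\text{for all }T\subsetneq S.\tag{3}$$
Define $\theta$ by $\kappa\,\Gamma h(a)\,\theta^{r-1}=2R_0$, so that $\theta<1$ for large $\Gamma$. By Lemma 4, the box perturbation for $S$, $a_S$, and $\theta$ has the required size.

Raise $m$ from $m^0$ to $(N+1,\dots,N+1)$, one unit in one coordinate at a time. Maintain the property that each $d\in S$ uses $a_d$ inside $m$ and $\delta_d$ elsewhere, while the other decisions keep $\delta$. To pass from $m$ to $m'$, switch the newly enclosed signals to $a_d$, one signal of one decision at a time.

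Condition on the signal being switched. Before the switch the prize is zero, by (3). After it the play is $a$ with probability at least $\kappa\theta^{r-1}$, by Lemma 4. The loss in $f_0$ is at most $R_0$. The conditional gain is therefore at least
$$\kappa\,\Gamma h(a)\,\theta^{r-1}-R_0=R_0>0.\tag{4}$$
Every signal has positive probability, so each step is a strict improvement. At the end all signals are inside $m$, and the play is $a$.

(3) Here the strategy set chosen in part (2) is $(a_S,\delta_{D-S})$. Fix a 1-stable response set. We show, along the same sequence of vectors, that each $d\in S$ uses $a_d$ on all signals inside $m$. For $m^0$ this is ordered.

Assume it for $m$, and consider a signal of $d$ inside $m'$ that is not an order. Every strategy other than $a_d$ earns no prize. By Lemma 4 and (4), $a_d$ is strictly better than each of them, whatever the remaining responses are. Stability forces $a_d$, which completes the induction. □

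For $G_k$, if earning the prize requires changing $j>k$ decisions and no fewer, the critical size has order $\Gamma^{-k/(j-k)}$.

## 6. Solution Example

In Example 1, $f_0$ is minus the number of adoptions, and $h$ indicates that all five managers adopt. Hence $r=\rho(D)$, and all three parts of Theorem 4 apply when $r>1$. Below a constant multiple of the size in Table 1, the old plan survives every perturbation. At a larger constant multiple, some perturbation makes full adoption the only 1-stable outcome. The last row follows from Corollary 1.

**Table 1. Critical Size in Example 1 as $\Gamma\to\infty$**

| Plants sharing a supplier | $r$ | Order of critical size |
|---|---|---|
| None | $5$ | $\Gamma^{-1/4}$ |
| One central plant with each other plant | $4$ | $\Gamma^{-1/3}$ |
| Neighbors along a line | $3$ | $\Gamma^{-1/2}$ |
| Neighbors around a ring | $5/2$ | $\Gamma^{-2/3}$ |
| Every pair | $5/2$ | $\Gamma^{-2/3}$ |
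| Every triple | $5/3$ | $\Gamma^{-3/2}$ |
| Every four plants | $5/4$ | $\Gamma^{-4}$ |
| All five plants | $1$ | $0$ |

The line and the ring both need three whole suppliers to cover the plants, yet their exponents differ. The fractional cover is what counts. Once the ring is present, adding the other five pairs leaves the exponent unchanged.

## 7. Conclusions

The levels of the stability hierarchy have a meaning that requires no joint replanning. Strict $k$-stability is exactly persistence under rare orders when each source of noise reaches at most $k$ decisions. Without ties, $k$-stability is also exactly robustness of equilibrium to such noise. This gives a reason, apart from computing cost, for choosing the enumeration sets in Strategy Improvement: they should include each group of decisions exposed to a common unmodeled disturbance.

Three questions remain open. With ties, we have characterized persistence but not robustness. Theorem 4 removes all nearby equilibria only for a prize tied to one joint plan, and for other prizes it supplies a route of escape. Finally, our threshold is sharp in the scale of the prize with the losses held fixed. We do not claim that Theorem 3 has the best dependence on the largest loss.

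## Appendix

**Proof of Lemma 1.** (1) Let $Z$ be the event in question, viewed as a set of source vectors. If $|G|=1$, then $G=\{D\}$ and $Z$ is empty. Otherwise, let $E_g$ consist of the source vectors that agree with some member of $Z$ outside coordinate $g$. Then $Z\subseteq E_g$, and $E_g$ does not depend on $\omega_g$.

Changing $\omega_g$ alters $\xi$ only within $g$. A vector in $E_g$ therefore cannot have $\xi\in P$, and so $\Pr(E_g)\le p$. Proposition 1, with all weights equal to $1/(|G|-1)$, gives
$$\Pr(Z)\le p^{|G|/(|G|-1)}\le p^{1+1/|G|}.$$

(2) By linear programming duality, there are weights $x_d\ge0$, $d\in S$, with total $\rho(S)$ and with $\sum_{d\in g\cap S}x_d\le1$ for every $g$. Apply Proposition 1 to the events $\{\xi_d\ne\delta_d\}$, each of which has probability at most $p$. □

**Proof of Lemma 2.** Put $p_0=(\gamma/2B)^{1/(r-1)}$, so that $\varepsilon\le2L\varepsilon/\gamma<p_0$. At the start of a revision sequence, $p\le\varepsilon$ and $\mathrm{EU}\ge w-L\varepsilon$.

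Join consecutive response sets by mixing the old and new responses of the decision that changes. Both $p$ and $\mathrm{EU}$ are affine in that response. We obtain a continuous path of response sets along which $p$ is continuous and $\mathrm{EU}\ge w-L\varepsilon$.

At any point of the path with $p\le p_0$, inequality (1) gives $w-L\varepsilon\le w-\gamma p/2$. Hence $p\le2L\varepsilon/\gamma<p_0$ there. The path can never reach $p=p_0$, so the bound holds throughout. □

**Proof of Lemma 3.** Let $j=|S|$ and take any nonnegative weights on $S$. Let $\pi$ list the decisions so that their weights satisfy $\lambda_1\le\dots\le\lambda_j$, and let $T_i$ contain the first $i$ of them. Summation by parts gives
$$\sum_{i=1}^j\lambda_i\big(v(T_i)-v(T_{i-1})\big)=\lambda_jv(S)-\sum_{i=1}^{j-1}(\lambda_{i+1}-\lambda_i)\,v(T_i)\ge0.$$
Thus, against every distribution over decisions, some ordering has a nonnegative expected value of $\mu_d(\pi)$. The minimax theorem supplies $q$. □

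**Proof of Lemma 4.** We have $\theta^{y_g}\le m_g^0/N\le2\theta^{y_g}$. An order to $d$ requires $t_g\le m_g^0$ for all $g\ni d$. Since $\sum_{g\ni d}y_g\ge1$, its probability is at most $2^{|G|}\theta$. Summing over $d$ bounds the size.

Now condition on a signal of $d$ inside $m'$. The sources remain independent, because each coordinate of the signal depends on one source. It suffices that $t_g\le m_g$ for every $g$ and that the bits of all other decisions are zero. There are two cases.

(1) $d\in g$. If $s_{g,d}\le m_g$, then $t_g\le m_g$. Otherwise $s_{g,d}=m_g+1$ with $1\le m_g\le N$, and $t_g=m_g$ has conditional probability at least $1/2$. The other bits vanish with probability at least $2^{-(n-1)}$. This source contributes a factor of at least $2^{-n}$.

(2) $d\notin g$. The source is unaffected by the conditioning and contributes a factor of at least $2^{-n}\theta^{y_g}$.

Multiplying the factors and using $\sum_{g\not\ni d}y_g\le\rho(S)-1$ proves the bound. □

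## References

Abreu, D., M. K. Brunnermeier. 2003. Bubbles and crashes. *Econometrica* **71** 173–204.

arXiv:2612.40977. A unique potential maximizer need not be robust. Preprint.

Atserias, A., M. Grohe, D. Marx. 2013. Size bounds and query plans for relational joins. *SIAM J. Comput.* **42** 1737–1767.

Brooks, B., S. Du. 2021. Optimal auction design with common values: An informationally robust approach. *Econometrica* **89** 1313–1360.

Detwarasiti, A., R. D. Shachter. 2005. Influence diagrams for team decision analysis. *Decision Anal.* **2**(4) 207–228.

Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

Frankel, D. M., S. Morris, A. Pauzner. 2003. Equilibrium selection in global games with strategic complementarities. *J. Econom. Theory* **108** 1–44.

Kajii, A., S. Morris. 1997. The robustness of equilibria to incomplete information. *Econometrica* **65** 1283–1309.

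Lauritzen, S. L., D. Nilsson. 2001. Representing and solving decision problems with limited information. *Management Sci.* **47** 1235–1251.

Marschak, J., R. Radner. 1972. *Economic Theory of Teams*. Yale University Press, New Haven, CT.

Mauá, D. D., F. G. Cozman. 2016. Fast local search methods for solving limited memory influence diagrams. *Internat. J. Approximate Reasoning* **68** 230–245.

Morris, S., T. Ui. 2005. Generalized potentials and robust sets of equilibria. *J. Econom. Theory* **124** 45–78.

Morris, S., D. Oyama, S. Takahashi. 2023. Strict robustness to incomplete information. *Japanese Econom. Rev.* doi:10.1007/s42973-023-00136-3.

Morris, S., D. Oyama, S. Takahashi. 2024. Implementation via information design in binary-action supermodular games. *Econometrica* **92** 775–813.

Oyama, D., S. Takahashi. 2020. Generalized belief operator and robustness in binary-action supermodular games. *Econometrica* **88** 693–726.

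Pearce, J. P., M. Tambe. 2007. Quality guarantees on k-optimal solutions for distributed constraint optimization problems. *Proc. 20th Internat. Joint Conf. Artificial Intelligence*, 1446–1451.

Renou, M.-O., Y. Wang, S. Boreiri, S. Beigi, N. Gisin, N. Brunner. 2019. Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.* **123** 070403.

Rubinstein, A. 1989. The electronic mail game: Strategic behavior under "almost common knowledge." *Amer. Econom. Rev.* **79** 385–391.

Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *Internat. J. Game Theory* **4** 25–55.

Ui, T. 2001. Robust equilibria of potential games. *Econometrica* **69** 1373–1380.

Yedla, A., Y.-Y. Jian, P. S. Nguyen, H. D. Pfister. 2014. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory* **60** 6943–6965.
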